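# Sharp worst-case estimates on embeddings of Euclidean sets into the discrete cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many coordinates an arbitrary map into the discrete cube needs if a multiple of the Hamming distance is to reproduce Euclidean distances up to a small additive error $\delta$. We find the worst case, up to absolute constants, over subsets of Euclidean unit balls of any dimension. For sets of $N\ge\delta^{-3}$ points it is $\sqrt{\log(1/\delta)}\,\delta^{-2}\log N$, which exceeds the Johnson–Lindenstrauss dimension. For sets of gaussian mean width at most $w$, where $w\geq 1$, it is $\min\{w,\sqrt{\log(1/\delta)}\}\,w^2/\delta^3$. Hyperplane tessellations attain both bounds. Hence the factor $\sqrt{\log(1/\delta)}$, which enters the gaussian construction as the range of the random shifts, cannot be avoided by any other construction.

## 1 Introduction

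This article is about representing Euclidean distances by Hamming distances. For $f=(f_1,\dots,f_m):T\to\{0,1\}^m$, write
$$d_f(x,y)=\frac1m d_H(f(x),f(y))$$
for the fraction of coordinates that distinguish $x$ from $y$.

**Definition 1.1.** The map $f$ is a *$\delta$-embedding* of $T\subset\mathbb R^n$ with *scale* $\kappa>0$ if
$$\big|\kappa\, d_f(x,y)-\|x-y\|_2\big|\le\delta\qquad\text{for all }x,y\in T .$$
Let $m(T,\delta)$ be the least dimension $m$ of a $\delta$-embedding of $T$, and let $\kappa(T,\delta)$ be the infimum of the scales of all such embeddings.

Nothing else is required of $f$. In particular, it may depend on $T$ in any way.

The standard examples come from hyperplane tessellations. Let $A$ be an $m\times n$ standard gaussian matrix with rows $a_i$. Let $\tau$ be uniform in $[-\lambda,\lambda]^m$ and independent of $A$, and set
$$f_i(x)=\mathbb 1_{\{\langle a_i,x\rangle+\tau_i\ge0\}}. \tag{1.1}$$
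Plan and Vershynin [PV] and Oymak and Recht [OR] studied the unshifted version of this map on the sphere. For general sets, Dirksen, Mendelson and Stollenwerk proved the following. Here $G$ is a standard gaussian vector, $\ell_*(T)=\mathbb E\sup_{t\in T}|\langle G,t\rangle|$, and $\mathcal N(T,\theta)$ is the Euclidean covering number.

**Theorem 1.2 ([DMS, Theorem 1.7]).** *For suitable absolute constants $c_0,\dots,c_3$, let $\sup_{t\in T}\|t\|_2=1$, $0<\delta\le1/2$, $\lambda\geq c_1\sqrt{\log(1/\delta)}$ and $\theta=c_0\delta/\sqrt{\log(e\lambda/\delta)}$. If*
$$m\ge c_2\Big(\lambda^2\,\frac{\log\mathcal N(T,\theta)}{\delta^2}+\lambda\,\frac{\ell_*^2((T-T)\cap\theta B_2^n)}{\delta^3}\Big),$$
*then (1.1) is a $\delta$-embedding of $T$ with scale $\sqrt{2\pi}\lambda$, with probability at least $1-2\exp(-c_3\delta^2m/\lambda^2)$.*

The known lower bounds do not explain the presence of $\lambda$.

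- Counting arguments give the order $\delta^{-2}\log N$ for $N$ points ([LN], [AK], [DMS, Theorem 1.9]). That many bits per point also suffice to store all inner products, if an arbitrary decoder is allowed [AK].
- The lower bound $\sqrt{\log(1/\delta)}\,\ell_*^2(T)/\delta^3$ of [DMS, Theorem 4.6] concerns only the map (1.1), with $\lambda\gtrsim\sqrt{\log(1/\delta)}$ assumed in advance. Its spherical counterpart [DS] has no logarithm.

Remark 4.7 of [DMS] asks whether a constant $\lambda$ would do. For (1.1) itself this is a matter of bias, but one could hope to remove the bias by changing the law of the shifts, by adapting the hyperplanes to $T$, or by giving up hyperplanes. We therefore ask whether the factor $\sqrt{\log(1/\delta)}$ belongs to the construction or to the Euclidean metric.

Our main result is that it belongs to the metric, already for finite sets of polynomial size.

**Theorem 1.3.** *There are absolute constants $c_0,c_1>0$ with the following property. If $0<\delta\le c_0$ and $N\ge\delta^{-3}$, then some set $T$ of at most $N$ points in a Euclidean unit ball satisfies*
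$$m(T,\delta)\ge c_1\sqrt{\log(1/\delta)}\;\frac{\log N}{\delta^2}.$$

The same factor appears when complexity is measured by the mean width.

**Theorem 1.4.** *There are absolute constants $c_0,c_1>0$ with the following property. If $0<\delta\le c_0$ and $w\ge1$, then some convex body $T$ in a Euclidean unit ball satisfies $\ell_*(T)\le w$ and*
$$m(T,\delta)\ge c_1\min\Big\{w,\sqrt{\log(1/\delta)}\Big\}\frac{w^2}{\delta^3}.$$

Theorem 1.2 does not match these bounds. A more careful analysis of the same map does, using only standard tools; see Appendix B.

**Theorem 1.5.** *For suitable absolute constants $c_1,c_2,c_3$, let $T\subset B_2^n$, $0<\delta\le1/2$ and $\lambda=c_1\sqrt{\log(1/\delta)}$. With probability at least $0.9$, the map (1.1) is a $\delta$-embedding of $T$ in each of the following cases:*

*(a) $|T|\le N$, $N\ge2$ and $m\ge c_2\lambda\,\delta^{-2}\log N$;*

*(b) $\ell_*(T)\le w$, $w\ge1$ and $m\ge c_2\lambda\, w^2/\delta^3$.*

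*Moreover, a set as in (b) has a $\delta$-embedding by at most $c_3\min\{w,\lambda\}w^2/\delta^3$ hyperplanes, with scale at most $c_3\min\{w,\lambda\}$.*

> In the ranges of Theorems 1.3 and 1.4, the worst-case dimension is determined up to absolute constants, and no map into the cube improves on hyperplanes.

**Remark 1.6.** The extra factor is absent on the sphere, even for the Euclidean distance. This follows from a device of Krivine [Kr]. For $x,y\in S^{n-1}$, the product formula for the cosine gives
$$\cos\|x-y\|_2=\prod_{j\ge1}\big(1-\alpha_j+\alpha_j\langle x,y\rangle\big),\qquad \alpha_j=\frac{8}{\pi^2(2j-1)^2}<1 .$$
Every factor is positive semidefinite, so the product is the covariance of a gaussian process. The signs of that process at $x$ and $y$ differ with probability $\|x-y\|_2/\pi$. By Hoeffding's inequality, $m(T,\delta)\le C\delta^{-2}\log N$ for every set $T\subset S^{n-1}$ of $N\geq2$ points.

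Both lower bounds originate in an estimate on the scale. The scale is the total weight of the cuts that represent the metric, so $\kappa(T,\delta)$ is an approximate version of the minimum $\ell_1$-size in [DL]. For tessellations it plays the role of the range of the shifts. Appendix B of [DMS] shows that, for (1.1), this range must in general be at least a multiple of the radius. The correct orders are as follows, where $\sim$ denotes equivalence up to absolute constants.

**Theorem 1.7.** *Let $0<\delta\le1/2$, $n\ge1$ and $N\ge2$. Then*

*(a) $\kappa(B_2^n,\delta)\sim\sqrt{\min\{n,\log(1/\delta)\}}$;*

*(b) $\kappa(B_1^n,\delta)\sim\sqrt{\log\min\{2n,1/\delta\}}$;*

*(c) the supremum of $\kappa(T,\delta)$ over sets of at most $N$ points in Euclidean unit balls is $\sim\sqrt{\log\min\{N,1/\delta\}}$.*

The core of the argument is a generic lower bound, proved in Section 2. On a grid of sparse vectors, additivity of the distance along lines forces most coordinates of an embedding to be half-spaces. The Pythagorean theorem then forces the entries of their normal vectors to be almost gaussian, through Pólya's characterization of the normal law. Finally, a moment problem shows that the shifts must be spread over a range of order $\sqrt{\log(1/\delta)}$.

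Most coordinates are therefore nearly constant and carry little information. In Section 3 we combine this fact with the counting argument of Larsen and Nelson [LN] to prove Theorem 1.3. Section 4 contains the proofs of Theorems 1.7 and 1.4.

## 2 A generic lower bound

From now on $c,C$ are positive absolute constants that may change between lines, and $O(u)$ is a quantity of absolute value at most $Cu$. We write $\operatorname{Av}_i$ for the average over $1\le i\le m$. Let $\gamma$ be a standard gaussian variable and $\Psi(u)=\mathbb P(\gamma\ge u)$. The binary entropy $H(p)=-p\log p-(1-p)\log(1-p)$ satisfies
$$|H(p)-H(q)|\le H(|p-q|)\le C|p-q|^{2/3}. \tag{2.1}$$
Let $E$ be uniformly distributed in $\{\pm e_1,\dots,\pm e_n\}$ and set $r=1/256$.

**Theorem 2.1.** *There are absolute constants $n_0,C_0,c,C$ such that for every even $n\ge n_0$ one can find $W_n\subset B_1^n$ with the following properties. It has at most $n^{C_0}$ points, among them all $\pm re_j$. If $\delta\le n^{-C_0}$ and $f$ is a $\delta$-embedding of $W_n$ with scale $\kappa$, then*
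$$\kappa\ge c\sqrt{\log n}\qquad\text{and}\qquad \operatorname{Av}_i H\big(\mathbb Ef_i(rE)\big)\le\frac{C}{\sqrt{\log n}} .$$

We extract information from an embedding through two identities, each verified one coordinate at a time. The first is
$$\operatorname{Av}_i\mathbb 1_{\{f_i(x)=f_i(y)\ne f_i(z)\}}=\tfrac12\big(d_f(x,z)+d_f(z,y)-d_f(x,y)\big). \tag{2.2}$$
If $z=(x+y)/2$, the right-hand side is at most $3\delta/(2\kappa)$. This observation underlies the monotone cut method of Cheeger and Kleiner [CK] and Lee and Raghavendra [LR].

The second is the energy distance identity (see [SR]). If $Y,Y',Z,Z'$ are independent, with $Y'$ distributed as $Y$ and $Z'$ as $Z$, then
$$2\operatorname{Av}_i\big(\mathbb Ef_i(Y)-\mathbb Ef_i(Z)\big)^2=\mathbb E\big[2d_f(Y,Z)-d_f(Y,Y')-d_f(Z,Z')\big]. \tag{2.3}$$

Note also that $\kappa\ge1$ whenever $\delta\le1$ and the set contains two points at distance at least $2$.

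### 2.1 Two one-dimensional facts

Write $\xi^{(k)}$ for the sum of $k$ independent copies of $\xi$. The first fact is a stability version of Pólya's theorem [Po]. Results of this kind are classical, and Appendix A proves the form we need.

**Lemma 2.2.** *Let $\zeta>0$ and let $\xi$ be a symmetric random variable with a density. If the total variation distance between $2\xi$ and $\xi^{(4)}$ is at most $\zeta$, then for some $\tau>0$,*
$$\sup_{x\in\mathbb R}|\mathbb P(\xi\ge x)-\Psi(\tau x)|\le C\zeta^{1/3}.$$

The second fact is the source of the logarithm. It says that shifts which imitate the Lebesgue measure must have low density.

**Lemma 2.3.** *Let $\tau_1,\dots,\tau_m\in[0,\infty]$, $0\le\alpha\le1$ and $0<\varepsilon\le1/4$. If*
$$\Big|\operatorname{Av}_i\Psi(\tau_ix)-\frac\alpha x\Big|\le\varepsilon\qquad\text{for all }x\in[1,2],$$
*then $\alpha\le C/\sqrt{\log(1/\varepsilon)}$.*

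**Proof.** Terms with $\tau_i=\infty$ are read as zero. The function $F(x)=\operatorname{Av}_i\Psi(\tau_ix)-\alpha/x$ satisfies $|F''|\le C$ on $[1,2]$. A difference quotient with step $\sqrt\varepsilon$ therefore gives $|F'|\le C\sqrt\varepsilon$ on $[1,\sqrt2]$. With $s=x^2$, this reads
$$\operatorname{Av}_i\,\tau_ie^{-s\tau_i^2/2}=\sqrt{2\pi}\,\alpha\int_0^\infty te^{-st^2/2}\,dt+O(\sqrt\varepsilon),\qquad 1\le s\le2. \tag{2.4}$$

Let $k=\lceil\frac15\log(1/\varepsilon)\rceil$ and consider the binomial tail
$$P(z)=\sum_{j=k}^{2k}\binom{2k}{j}z^j(1-z)^{2k-j}=\sum_{j=k}^{2k}b_jz^j .$$
Then $\sum|b_j|\le9^k$. Markov's inequality gives $P(z)\le2z$ on $[0,1]$, and $P(z)\ge1/2$ on $[1/2,1]$. Hence $Q(t)=tP(e^{-t^2/2k})$ satisfies
$$0\le Q\le2\sqrt k,\qquad \int_0^\infty Q(t)\,dt\ge\int_0^{\sqrt k}\frac t2\,dt=\frac k4 .$$
Multiply (2.4) at $s=j/k$ by $b_j$ and sum over $j$. This yields
$$\sqrt{2\pi}\,\alpha k/4\le 2\sqrt k+C9^k\sqrt\varepsilon\le C'\sqrt k .\qquad\blacksquare$$

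### 2.2 From cuts to hyperplanes

Let $n$ be large and even, put $\eta=n^{-8}$, and define
$$\Sigma=\{x\in\eta\mathbb Z^n:\ |\operatorname{supp}x|\le6,\ \|x\|_1\le16\},\qquad S=\{x\in\mathbb R^n:\ |\operatorname{supp}x|\le5,\ \|x\|_1\le1\}.$$
For $x\in S$, let $[x]\in S\cap\Sigma$ be obtained by rounding every coordinate towards zero.

Call $g:\Sigma\to\{0,1\}$ *monotone* if there are no $x,y,x',y'\in\Sigma$ with
$$x+y=x'+y',\qquad g(x)=g(y)=1,\qquad g(x')=g(y')=0 .$$
In threshold logic this property is called 2-asummability. It has the following consequence. If $g(x)=0$ and $g(x+v)=1$ for a single $x$, then $g(y+v)\ge g(y)$ whenever $y,y+v\in\Sigma$. We then call $v$ an *increasing step*.

**Lemma 2.4.** *Let $g$ be monotone and vanish at $0$ and at all $\pm n^{-2}e_j$. Then there is $a\in\mathbb R^n$ such that*
$$g([x])=\mathbb 1_{\{\langle a,x\rangle\ge1\}}\qquad\text{for all }x\in S\text{ with }|\langle a,x\rangle-1|\ge1/n .$$

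**Proof.** If $g$ vanishes on $S\cap\Sigma$, take $a=0$. Otherwise pick $x\in S\cap\Sigma$ with $g(x)=1$, and write $x=y+z$ by splitting its support as evenly as possible. Since $x+x=2y+2z$, either $g(2y)=1$ or $g(2z)=1$. Three such steps give $g(8x_je_j)=1$ for some $j$.

Let $t_0$ be the least $t>0$ for which $g$ equals $1$ at one of the points $\pm te_j$. Then $t_0\le8$, and by symmetry we may assume that $g(t_0e_1)=1$. The step $\eta e_1$ is increasing, so $t_0>n^{-2}\geq 2\eta$. For $j\ne1$ we have
$$g\big(\pm(t_0-\eta)e_j\big)=0,\qquad g\big(2(t_0-\eta)e_1\big)=1 .$$
Walking along the segments between these points shows that all the steps $\eta(2e_1\pm e_j)$ are increasing.

Let $\Gamma=\{y\in S\cap\Sigma:y_1=0\}$ and $y\in\Gamma$. These steps lead, inside $\Sigma$, from $t_0e_1$ to $y+(t_0+2\|y\|_1)e_1$. They also lead from $y+(t_0-\eta-2\|y\|_1)e_1$ to $(t_0-\eta)e_1$. Hence there is $\beta(y)\in\eta\mathbb Z$ with $|\beta(y)|\le2\|y\|_1$ such that, for $y+te_1\in\Sigma$,
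$$g(y+te_1)=1\iff t+\beta(y)\ge t_0. \tag{2.5}$$

The function $\beta$ is almost additive. Let $y,z,y+z\in\Gamma$. Then $g=1$ at $y+(t_0-\beta(y))e_1$ and at $z+(t_0-\beta(z))e_1$, while $g=0$ at $(t_0-\eta)e_1$. Monotonicity forces
$$g\big(y+z+(t_0-\beta(y)-\beta(z)+\eta)e_1\big)=1,$$
that is, $\beta(y+z)\ge\beta(y)+\beta(z)-\eta$. Now lower the first two points by $\eta e_1$ and use $t_0e_1$ as the third. The same argument gives $\beta(y+z)<\beta(y)+\beta(z)+2\eta$. Thus
$$|\beta(y+z)-\beta(y)-\beta(z)|\le\eta,$$
and in particular $|\beta(y)+\beta(-y)|\le\eta$.

Set $b_1=1$ and $b_j=n^4\beta(n^{-4}e_j)$ for $j\neq1$, so that $\|b\|_\infty\le2$. Every $y\in\Gamma$ is a sum of at most $n^4$ vectors $\pm n^{-4}e_j$ and a remainder of $\ell_1$-norm at most $5n^{-4}$, with all partial sums in $\Gamma$. Therefore
$$|\beta(y)-\langle b,y\rangle|\le2n^4\eta+20n^{-4}=22n^{-4}.$$
For $x\in S$, write $[x]=y+te_1$ with $y\in\Gamma$. Then $|t+\beta(y)-\langle b,x\rangle|\le23n^{-4}<t_0/n$. By (2.5), the vector $a=b/t_0$ has the required property. $\blacksquare$

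**Corollary 2.5.** *Let $f$ be a $\delta$-embedding of $\frac12(\Sigma+\Sigma)$ with scale $\kappa$, where $\delta\le1/(n|\Sigma|^2)$ and $f(0)=0$. Then there are $a_1,\dots,a_m\in\mathbb R^n$ such that the functions $h_i(x)=\mathbb 1_{\{\langle a_i,x\rangle\ge1\}}$ satisfy, for all $x,y\in S/2$,*
$$\operatorname{Av}_i|h_i(x)-f_i([x])|\le\frac Cn,\qquad d_h(x,y)=\frac{\|x-y\|_2}{\kappa}+O\Big(\frac1n\Big). \tag{2.6}$$

**Proof.** We have $\kappa\ge1$. Suppose that $f_i$ is not monotone on $\Sigma$. Then its value at the common midpoint of the two offending pairs differs from its value at both ends of one of them. By (2.2), the fraction of such $i$ is at most $\frac32\delta|\Sigma|^2\le2/n$. The fraction of $i$ for which some $f_i(\pm n^{-2}e_j)$ equals $1$ is at most $2n(n^{-2}+\delta)\le4/n$.

Set $a_i=0$ for these exceptional indices, and take $a_i$ from Lemma 2.4 for the others. For the latter, and for $x\in S/2$,
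$$f_i\big([(1-\tfrac1n)x]\big)\le h_i(x)\le f_i\big([(1+\tfrac1n)x]\big).$$
The three points $[x]$ and $[(1\pm\frac1n)x]$ are within $C/n$ of each other in the Euclidean distance, and hence in $d_f$. This proves the first estimate, and the second follows from it. $\blacksquare$

### 2.3 The normal vectors are gaussian

Keep the setting of Corollary 2.5, and consider the symmetric random variables $\xi_i=\langle a_i,E\rangle$. Applying (2.6) to the points $E/x$ and $0$ gives
$$\operatorname{Av}_i\mathbb P(\xi_i\ge x)=\frac1{\kappa x}+O\Big(\frac1n\Big),\qquad x\ge2. \tag{2.7}$$

**Lemma 2.6.** *There are $\tau_1,\dots,\tau_m\in[0,\infty]$ such that*
$$\operatorname{Av}_i\big|\mathbb P(\xi_i\ge x)-\Psi(\tau_ix)\big|\le Cn^{-1/42}\qquad\text{for all }x\ge4 .$$

**Proof.** Let $R=n^{1/7}\geq16$ and
$$\Delta_i(u)=\mathbb P(2\xi_i\ge u)-\mathbb P\big(\xi_i^{(4)}\ge u\big).$$
Let $E_0,\dots,E_4$ be independent copies of $E$. Fix $v=\pm te_j$ with $0\le t\le1/4$, and consider the following random points of $S/2$:
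$$Y=v+\frac{2E}{R},\qquad Z=v+\frac{E_1+E_2+E_3+E_4}{R}.$$
Outside an event of probability $C/n$, each of $Y-Z$, $Y-Y'$ and $Z-Z'$ has Euclidean norm $\sqrt8/R$. So (2.3), applied to $h$, and (2.6) give
$$\operatorname{Av}_i\,\Delta_i^2\big(R(1-\langle a_i,v\rangle)\big)\le C/n .$$

Substitute $v=tE_0$, integrate over $t\in[0,1/4]$ and take the expectation. If $4\le\langle a_i,E_0\rangle\le R$, the argument of $\Delta_i$ sweeps the whole of $[0,R]$ at speed at most $R^2$. Writing $\omega_i=\mathbb P(4\le\xi_i\le R)$, we obtain
$$\operatorname{Av}_i\,\omega_i\int_0^R\Delta_i^2(u)\,du\le\frac{CR^2}{n}=CR^{-5}.$$
By (2.7), also $\operatorname{Av}_i\mathbb P(|\xi_i|\ge R/4)\le C/R$. Markov's inequality shows that all but a fraction $CR^{-1/2}$ of the indices satisfy
$$\omega_i\int_0^R\Delta_i^2\le R^{-4}\qquad\text{and}\qquad\mathbb P(|\xi_i|\ge R/4)\le R^{-1/2}. \tag{2.8}$$

Set $\tau_i=\infty$ if (2.8) fails. Do the same if (2.8) holds and $\omega_i\le1/R$; in that case $\mathbb P(\xi_i\ge4)\le2R^{-1/2}$. These two groups contribute at most $CR^{-1/2}$ to the average in the lemma.

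For any other index, $\int_0^R\Delta_i^2\le R^{-3}$. By symmetry and the Cauchy–Schwarz inequality, $\int_{-R}^R|\Delta_i|\le2/R$. Thus, after $2\xi_i$ and $\xi_i^{(4)}$ are clipped to $[-R,R]$, their quantile coupling has expected distance at most $2/R$. Adding an independent $2R^{-1/2}\gamma$ to each turns this into a total variation distance of at most $R^{-1/2}$. By (2.8), undoing the clipping costs at most $5R^{-1/2}$.

Hence $\tilde\xi_i=\xi_i+R^{-1/2}\gamma$ satisfies the assumption of Lemma 2.2 with $\zeta=6R^{-1/2}$. So there is $\tau_i$ with
$$\sup_x|\mathbb P(\tilde\xi_i\ge x)-\Psi(\tau_ix)|\le CR^{-1/6}.$$
Finally,
$$|\mathbb P(\tilde\xi_i\ge x)-\mathbb P(\xi_i\ge x)|\le\mathbb P\big(x-R^{-1/4}\le\xi_i<x+R^{-1/4}\big)+\mathbb P\big(|\gamma|>R^{1/4}\big).$$
For $x\ge4$, (2.7) shows that the right-hand side has average at most $CR^{-1/4}$. $\blacksquare$

**Proof of Theorem 2.1.** Set $W_n=\frac1{32}(\Sigma+\Sigma)\subset B_1^n$. Since $|\Sigma|$ is bounded by a polynomial in $n$, we can choose $C_0$ with $16n|\Sigma|^2\le n^{C_0}$. Since $n$ is even, $\pm e_j/16\in\Sigma$, and so $\pm re_j\in W_n$.

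Complementing a coordinate of $f$ affects neither distances nor entropies, so assume that $f(0)=0$. Corollary 2.5 applies to $x\mapsto f(x/16)$, which has error $16\delta$ and scale $\kappa'=16\kappa\geq1$. By (2.7) and Lemma 2.6,
$$\operatorname{Av}_i\Psi(\tau_ix)=\frac1{\kappa'x}+O(n^{-1/42}),\qquad x\ge4. \tag{2.9}$$
Lemma 2.3, applied to the numbers $4\tau_i$ with $\alpha=1/(4\kappa')$, gives $\kappa\ge c\sqrt{\log n}$.

Let $p_i=\mathbb Ef_i(rE)$. By (2.6) and Lemma 2.6,
$$\operatorname{Av}_i|p_i-\Psi(16\tau_i)|\le Cn^{-1/42}.$$
For $u\ge0$ we have $H(\Psi(4u))\le C\sqrt{\Psi(4u)}\le Ce^{-4u^2}\le C'\Psi(u)$. Therefore (2.1), Jensen's inequality and (2.9) give
$$\operatorname{Av}_iH(p_i)\le C\operatorname{Av}_i\Psi(4\tau_i)+Cn^{-1/63}\le\frac{C'}{\sqrt{\log n}}.\qquad\blacksquare$$

> A set that contains $W_n$ makes its embeddings waste most of their coordinates. The next section shows that the waste persists on points orthogonal to $W_n$.

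## 3 Proof of Theorem 1.3

Let $n$ be the largest even integer with $n^{C_0}\le1/\delta$, and set
$$k=\lceil\log n\rceil\sim\log(1/\delta),\qquad s=\Big\lfloor\frac{r^2}{9\delta^2}\Big\rfloor,\qquad D=\Big\lfloor\frac N{4k^2}\Big\rfloor,\qquad M=k^2D .$$
If $c_0$ is small enough, then $n\ge n_0$ and $s\sim\delta^{-2}$. Since $N\ge\delta^{-3}$, also $D/s\ge N^{1/4}$.

Fix disjoint blocks $J_1,\dots,J_k$ of $D$ indices each, disjoint from $\{1,\dots,n\}$, and let $J$ be their union. A *configuration* is a list $(I_1,\dots,I_M)$ of sets of size $s$, in which the first $kD$ lie in $J_1$, the next $kD$ in $J_2$, and so on. There are $\binom Ds^M$ configurations. To each one attach the points $y_l=rs^{-1/2}\sum_{j\in I_l}e_j$ and the set
$$T=W_n\cup\{re_j:j\in J\}\cup\{y_1,\dots,y_M\}.$$
It lies in the unit ball, and $|T|\le\delta^{-1}+2k^2D\le N$. Apart from $W_n$ and the blocks, this is the construction of [LN].

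Suppose that each of these sets satisfies $m(T,\delta)\le m$. After adding constant coordinates and adjusting the scale, we can fix for every configuration a $\delta$-embedding $f$ of dimension exactly $m$. Its *record* is the list of strings $f(re_j)$, $j\in J$, and $f(y_l)$, $l\le M$.

**The record determines the configuration.** The distance $\|y_l-re_j\|_2$ equals $r\sqrt{2-2/\sqrt s}$ if $j\in I_l$, and $r\sqrt2$ otherwise. These two values differ by at least $r/\sqrt{2s}>2\delta$. Hence $I_l$ consists of the $s$ indices $j$ for which $f(re_j)$ is closest to $f(y_l)$.

**There are few records.** Let $Y=rE$, and let $Z=y_l$ for a uniformly chosen $l$. Put $p_i=\mathbb Ef_i(Y)$ and $q_i=\mathbb Ef_i(Z)$. By orthogonality,
$$\|Y-Z\|_2=\sqrt2r,\qquad\mathbb E\|Y-Y'\|_2\ge\sqrt2r\Big(1-\frac1n\Big),\qquad\mathbb E\|Z-Z'\|_2\ge\sqrt2r\Big(1-\frac1k\Big).$$
Theorem 2.1 gives $\kappa\ge c\sqrt k$, so by (2.3),
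$$\operatorname{Av}_i(p_i-q_i)^2\le\frac C\kappa\Big(\frac1k+\delta\Big)\le C'k^{-3/2}.$$
Combining (2.1), Jensen's inequality and the entropy estimate of Theorem 2.1, we get
$$\operatorname{Av}_iH(q_i)\le\operatorname{Av}_iH(p_i)+C\big(k^{-3/2}\big)^{1/3}\le\frac{C'}{\sqrt k}. \tag{3.1}$$

The matrix $(f_i(y_l))_{i,l}$ has row sums $Mq_i$, and there are at most $(M+1)^m$ choices for these sums. For each choice satisfying (3.1), the number of matrices is
$$\prod_{i=1}^m\binom M{Mq_i}\le\exp\Big(M\sum_{i=1}^mH(q_i)\Big)\le\exp\big(CMm/\sqrt k\big).$$
The strings $f(re_j)$ can be chosen in at most $2^{mkD}$ ways.

Comparing the number of configurations with the number of records, and dividing the logarithms by $M$, we obtain
$$s\log\frac Ds\le\frac mk+\frac{m\log(M+1)}M+\frac{Cm}{\sqrt k}\le\frac{C'm}{\sqrt k}.$$
Thus $m\ge c\sqrt k\,\delta^{-2}\log N$. $\blacksquare$

## 4 Proofs of Theorems 1.7 and 1.4

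The upper bounds in Theorem 1.7 follow from the last assertion of Theorem 1.5. Indeed, $\ell_*(B_2^n)\le\sqrt n$, $\ell_*(B_1^n)\le C\sqrt{\log(2n)}$, and $\ell_*(T)\le C\sqrt{\log N}$ for $N$ points in the unit ball.

For the lower bound in (b), apply Theorem 2.1 in the largest even dimension not exceeding $\min\{n,\delta^{-1/C_0}\}$. For (c), use $\min\{N,1/\delta\}^{1/C_0}$ instead. If this dimension is below $n_0$, the bound $\kappa\ge1$ for a pair of antipodal unit vectors suffices.

It remains to prove the lower bound in (a). Here the dimension may be as small as $\log(1/\delta)$, so sparse vectors no longer suffice.

### 4.1 The Euclidean ball

Let $G,G',V$ be independent standard gaussian vectors in $\mathbb R^k$. For $0<\rho\le1/2$, set
$$X_\pm=\sqrt{1-\rho^2}\,G\pm\rho V,\qquad X'_\pm=\sqrt{1-\rho^2}\,G'\pm\rho V .$$
For a Borel function $g:\mathbb R^k\to\{0,1\}$, define
$$\mathcal S(g)=\mathbb P\big(g(X_+)\ne g(X_-)\big),\qquad \mathcal D(g)=\mathbb P\big(g(X_+)=g(X'_-)=1,\ g(X_-)=g(X'_+)=0\big).$$
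Since $X_++X_-'=X_-+X_+'$, the quantity $\mathcal D(g)$ measures the failure of monotonicity.

We use Borell's theorem ([Bo]; see also [IM, Theorem 1.1]): if $h$ is the indicator of a half-space and $\mathbb Eh(G)=\mathbb Eg(G)$, then $\mathcal S(h)\le\mathcal S(g)$. The idea of recognizing a half-space by its first Hermite coefficients comes from [MORS].

**Lemma 4.1.** *For every such $g$ there is $h$, either constant or the indicator of a half-space, with*
$$\mathbb P\big(g(G)\ne h(G)\big)\le C\Big(\rho^2+\frac{\sqrt{\mathcal D(g)}}\rho\Big)^{1/2}.$$

**Proof.** We may assume that $0<\mathbb Eg(G)<1$. Let $b=\mathbb E[Gg(G)]$ and
$$p_\pm=\mathbb P\big(g(X_+)-g(X_-)=\pm1\,\big|\,V\big).$$
Then
$$\mathcal S(g)=\mathbb E|p_+-p_-|+2\mathbb E\min\{p_+,p_-\},\qquad\mathcal D(g)=\mathbb E\,p_+p_- .$$
Let $g=\sum_jg_{j}$ be the Hermite decomposition by degree. Mehler's formula gives
$$p_+-p_-=2\sum_{j\text{ odd}}\rho^jg_j(V).$$
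The first term is $2\rho\langle b,V\rangle$, and the rest has $L_2$-norm at most $\rho^3$. As $\min\{p_+,p_-\}\le\sqrt{p_+p_-}$, it follows that
$$\Big|\mathcal S(g)-2\rho\sqrt{2/\pi}\,\|b\|_2\Big|\le\rho^3+2\sqrt{\mathcal D(g)}. \tag{4.1}$$

Write $b=\|b\|_2u$ with $u\in S^{k-1}$, and let $h=\mathbb 1_{\{\langle u,\cdot\rangle\ge t\}}$ have the same mean as $g$. Then $\mathcal D(h)=0$, and $\mathbb E[Gh(G)]$ is a positive multiple of $u$. Borell's theorem and (4.1), applied to both $g$ and $h$, give
$$\mathbb E\big[\langle u,G\rangle(h-g)(G)\big]\le C\big(\rho^2+\sqrt{\mathcal D(g)}/\rho\big).$$
The left-hand side equals $\mathbb E\big[|\langle u,G\rangle-t|\,\mathbb 1_{\{g(G)\ne h(G)\}}\big]$. Since $\mathbb P(|\langle u,G\rangle-t|\le s)\le s$ for every $s>0$, it is at least $\frac12\mathbb P(g(G)\ne h(G))^2$. $\blacksquare$

**Proof of the lower bound in Theorem 1.7(a).** Let $k=\min\{n,\lfloor\frac1{24}\log(1/\delta)\rfloor\}$. Because $\kappa\ge1$, we may assume that $k$ exceeds a large absolute constant. Put $\varepsilon=e^{-24k}$. Then $\delta\le\varepsilon$, and $\mathbb P(\|G\|_2>8\sqrt k)\le\varepsilon$ by gaussian concentration.

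Restrict the embedding to a finite $\delta$-net of $B_2^k$ and compose it with a nearest-point map. The result is a Borel map $f$ on $\mathbb R^k$ which is a $3\delta$-embedding of $B_2^k$ with the same scale $\kappa$. Let $g_i(x)=f_i(x/(8\sqrt k))$.

If $X_\pm$ and $X'_\pm$ all lie in $8\sqrt kB_2^k$, apply (2.2) to the two pairs with a common midpoint. This shows that $\operatorname{Av}_i\mathcal D(g_i)\le9\delta+4\varepsilon\le13\varepsilon$. By Lemma 4.1 with $\rho=\varepsilon^{1/6}$ and Jensen's inequality, there are $h_i$ with
$$\operatorname{Av}_i\mathbb P\big(g_i(G)\ne h_i(G)\big)\le Ce^{-4k}.$$
Let $\tau_i$ be the distance from the origin to the hyperplane that defines $h_i$, with $\tau_i=\infty$ if $h_i$ is constant.

For $1\le x\le2$, the density of $\pm G/x$ is at most $2^k$ times that of $G$. Therefore
$$\mathbb E\,d_g(G/x,-G/x)=2\operatorname{Av}_i\Psi(\tau_ix)+O(e^{-3k}).$$
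On the other hand, use the embedding property when $\|G\|_2\le8\sqrt k$, and the Cauchy–Schwarz inequality on the complementary event. This gives
$$\mathbb E\,d_g(G/x,-G/x)=\frac{2\alpha}x+O(\sqrt\varepsilon),\qquad\alpha=\frac{\mathbb E\|G\|_2}{8\sqrt k\,\kappa}\sim\frac1\kappa .$$
Lemma 2.3 now yields $\kappa\ge c\sqrt k$. $\blacksquare$

**Remark 4.2.** For both $B_2^n$ and $B_1^n$, the optimal scale is equivalent to the largest mean width of a subset with at most $1/\delta$ points. We do not know whether this is true for every symmetric convex body of radius one.

### 4.2 A product of two balls

We now prove Theorem 1.4, using a body of the same shape as the counterexample in [DMS]. Let
$$k=\lfloor w^2\rfloor,\qquad n=\Big\lfloor\frac{w^2}{(40\delta)^2}\Big\rfloor,\qquad T=\tfrac12B_2^k\times20\delta B_2^n .$$
For $\delta\le1/800$, the body $T$ lies in the unit ball and $\ell_*(T)\le\frac12\sqrt k+20\delta\sqrt n\le w$.

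Let $f$ be a $\delta$-embedding of $T$ of dimension $m$ and scale $\kappa$. Theorem 1.7(a), applied to the first factor, gives
$$\kappa\ge c\min\big\{w,\sqrt{\log(1/\delta)}\big\}. \tag{4.2}$$

Take $u=400\delta e_1$ in the first factor and set $I=\{i:f_i(u)\ne f_i(-u)\}$. Then $|I|\le801\,\delta m/\kappa$. For $x$ in the second factor, $\|x\pm u\|_2\le400\delta+\delta/2$. So by (2.2), at most $2\delta m/\kappa$ indices outside $I$ satisfy $f_i(x)\ne f_i(u)$.

Consequently, if $x,y$ lie in the second factor and $f(x)$ and $f(y)$ agree on $I$, then $d_f(x,y)\le4\delta/\kappa$, and hence $\|x-y\|_2\le5\delta$. By a volume comparison, the second factor contains $2^n$ points that are $10\delta$-separated. Therefore $|I|\ge n$, and
$$m\ge\frac{\kappa n}{801\,\delta}\ge c\,\kappa\,\frac{w^2}{\delta^3}.$$
Together with (4.2), this proves the theorem. $\blacksquare$

## Appendix A. Proof of Lemma 2.2

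We may assume that $\zeta$ is smaller than a suitable absolute constant. The characteristic function $\phi(t)=\mathbb E\cos(t\xi)$ tends to zero at infinity and satisfies $|\phi(2t)-\phi^4(t)|\le2\zeta$. Rescale $\xi$ so that $t=1$ is the first positive solution of $1-\phi(t)=\sqrt\zeta$.

Since $3-4z+z^4=(1-z)^2(z^2+2z+3)$, for $0\le t\le1$ we have
$$2\,\mathbb E(1-\cos t\xi)^2=3-4\phi(t)+\phi(2t)\le6(1-\phi(t))^2+2\zeta\le8\zeta .$$
Also $\int_0^1(1-\cos tx)^2dt\ge c\min\{x^4,1\}$ for every real $x$. Hence $\bar\xi=\xi\mathbb 1_{\{|\xi|\le1\}}$ satisfies
$$\mathbb P(\xi\ne\bar\xi)\le C\zeta,\qquad\mathbb E\bar\xi^4\le C\zeta .$$
Let $\sigma^2=\mathbb E\bar\xi^2$. From $\sqrt\zeta=\mathbb E(1-\cos\xi)\le\sigma^2/2+C\zeta$ we get $\sigma^2\ge\sqrt\zeta$, and so $\mathbb E|\bar\xi|^3\le C\sigma^3$.

The total variation distance between $\xi^{(j)}/\sqrt j$ and $\xi^{(4j)}/\sqrt{4j}$ is at most $j\zeta$. Thus, if $k$ is a power of $4$, the distance between $\xi$ and $\bar\xi^{(k)}/\sqrt k$ is at most $Ck\zeta$. By the Berry–Esseen theorem,
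$$\sup_x|\mathbb P(\xi\ge x)-\Psi(x/\sigma)|\le C\big(k\zeta+k^{-1/2}\big).$$
Choose $k\sim\zeta^{-2/3}$. $\blacksquare$

## Appendix B. Proof of Theorem 1.5

The inequalities of Bernstein, Sudakov and Chevet, and gaussian concentration, can be found in [V].

Let $p(x,y)=\mathbb P(f_i(x)\ne f_i(y))$. Given $a_i$, the hyperplane separates $x$ and $y$ when $-\tau_i$ lies between $\langle a_i,x\rangle$ and $\langle a_i,y\rangle$. As in [DMS, Lemma 2.2], it follows that for $x,y\in B_2^n$,
$$0\le\|x-y\|_2-\sqrt{2\pi}\lambda\,p(x,y)\le C\,\mathbb E(|\gamma|-\lambda)_+\le\delta/2, \tag{B.1}$$
provided that $c_1$ is large. Set $Z(x,y)=d_H(f(x),f(y))-mp(x,y)$.

**Case (a).** The variance of $Z(x,y)$ is at most $m/\lambda$. By Bernstein's inequality, $|Z(x,y)|\le\delta m/(6\lambda)$ with probability at least $1-2\exp(-c\delta^2m/\lambda)$. A union bound over pairs and (B.1) complete the proof, with scale $\sqrt{2\pi}\lambda$.

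**Case (b).** Choose $\theta=2^{-J}\in(c'\delta/2,c'\delta]$ for a small absolute constant $c'$. If $c_2$ is large, then
$$w^2/\theta^2\le\theta m/\lambda. \tag{B.2}$$
By Sudakov's inequality there are $2^{-j}$-nets $T_j\subset T$, $-1\le j\le J$, with $|T_{-1}|=1$ and $\log|T_j|\le C4^jw^2$. Let $\pi_j$ be a nearest-point map onto $T_j$.

The difference $Z(\pi_jx,\pi_jy)-Z(\pi_{j-1}x,\pi_{j-1}y)$ is a sum of independent centred variables bounded by $2$. By (B.1), its variance is at most $C2^{-j}m/\lambda$. Apply Bernstein's inequality and a union bound at each level, and then (B.2). With probability at least $0.95$,
$$\sup_{x,y\in T}|Z(\pi_Jx,\pi_Jy)|\le C\sum_{j=0}^J\Big(w\sqrt{2^jm/\lambda}+4^jw^2\Big)\le C'\frac{\theta m}\lambda. \tag{B.3}$$

It remains to control the oscillation near the net. Let $K=(T-T)\cap\theta B_2^n$ and fix $x\in T_J$. Let $u_i$ be the distance from $\langle a_i,x\rangle+\tau_i$ to $2\lambda\mathbb Z$. The $u_i$ are independent, uniform in $[0,\lambda]$, and independent of $A$. If the $i$-th hyperplane separates $x$ from $x+z$, then $u_i\le|\langle a_i,z\rangle|$. With $v_i=\min\{1,\theta/u_i\}$ and $D_v=\operatorname{diag}(v)$, this gives
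$$\sup_{z\in K}d_H\big(f(x),f(x+z)\big)\le\|v\|_2^2+\theta^{-2}\sup_{z\in K}\|D_vAz\|_2^2 .$$

Given $v$, the function $\sup_{z\in K}\|D_vAz\|_2$ is $\theta$-Lipschitz in $A$. By Chevet's inequality its mean is at most $C(w+\theta\|v\|_2)$. Moreover, $\mathbb Ev_i^2\le2\theta/\lambda$. Gaussian concentration and Bernstein's inequality therefore bound the last display by
$$C\big(\theta m/\lambda+w^2/\theta^2+t\big)$$
with probability at least $1-2e^{-t}$. Take $t$ to be a large multiple of $w^2/\theta^2$ and use a union bound over $T_J$. With probability at least $0.95$,
$$\sup_{x\in T}d_H\big(f(x),f(\pi_Jx)\big)\le C\theta m/\lambda. \tag{B.4}$$
By (B.1), (B.3) and (B.4), the error of $f$ at scale $\sqrt{2\pi}\lambda$ is at most $\delta/2+C\theta\le\delta$.

**The last assertion.** Take $m=\lceil c_2\lambda w^2/\delta^3\rceil$. A given coordinate is non-constant on $T$ with probability at most $\ell_*(T)/\lambda\le w/\lambda$. By Markov's inequality, some realization is a $\delta$-embedding with at most $4wm/\lambda$ non-constant coordinates. Keep $m'=\min\{m,\lceil4wm/\lambda\rceil\}$ coordinates, including all the non-constant ones. Hamming distances are unchanged, and the scale becomes $\sqrt{2\pi}\lambda m'/m$. Both $m'$ and this scale satisfy the stated bounds. $\blacksquare$

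## References

[AK] N. Alon and B. Klartag, Optimal compression of approximate inner products and dimension reduction, FOCS 2017.

[Bo] C. Borell, Geometric bounds on the Ornstein–Uhlenbeck velocity process, *Z. Wahrsch. Verw. Gebiete* 70 (1985).

[CK] J. Cheeger and B. Kleiner, Metric differentiation, monotonicity and maps to $L^1$, *Invent. Math.* 182 (2010).

[DL] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[DMS] S. Dirksen, S. Mendelson and A. Stollenwerk, Sharp estimates on random hyperplane tessellations, *SIAM J. Math. Data Sci.* 4 (2022); arXiv:2201.05204.

[DS] S. Dirksen and N. Q. D. Strachan, A resolution of the Gaussian hyperplane tessellation conjecture on the sphere, arXiv:2508.05194.

[IM] M. Isaksson and E. Mossel, Maximally stable Gaussian partitions with discrete applications, arXiv:0903.3362.

[Kr] J.-L. Krivine, Sur la constante de Grothendieck, *C. R. Acad. Sci. Paris* 284 (1977).

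[LN] K. G. Larsen and J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, FOCS 2017; arXiv:1609.02094.

[LR] J. R. Lee and P. Raghavendra, Coarse differentiation and multi-flows in planar graphs, *Discrete Comput. Geom.* 43 (2010).

[MORS] K. Matulef, R. O'Donnell, R. Rubinfeld and R. Servedio, Testing halfspaces, *SIAM J. Comput.* 39 (2010).

[OR] S. Oymak and B. Recht, Near-optimal bounds for binary embeddings of arbitrary sets, arXiv:1512.04433.

[Po] G. Pólya, Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung, *Math. Z.* 18 (1923).

[PV] Y. Plan and R. Vershynin, Dimension reduction by random hyperplane tessellations, *Discrete Comput. Geom.* 51 (2014).

[SR] G. J. Székely and M. L. Rizzo, Energy statistics: a class of statistics based on distances, *J. Statist. Plann. Inference* 143 (2013).

[V] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
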